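\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The Voronoi Diagram of Arbitrary Planar Point Sets in $O(1)$
Deterministic Rounds on the Congested Clique, and Tight Bounds for
Listing Voronoi Vertices in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Suppose that $n^2$ points with $O(\log n)$-bit coordinates are spread
evenly over a congested clique with $n$ nodes. Jansson, Levcopoulos,
and Lingas proved that, for a weakly smooth set in a unit square,
$O(\log n)$ deterministic rounds suffice to find the part of the
Voronoi diagram inside the square. We construct the whole Voronoi
diagram of an arbitrary planar set, degenerate or not, in $O(1)$
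deterministic rounds with $O(n\log n)$ local computation per node. The
protocol also takes a constant number of rounds in the massively
parallel model with linear total memory and polynomially small local
memory. Next, for points in general position in any fixed dimension
$d\ge2$, we prove that the round complexity of listing the Voronoi
vertices is $\Theta(n^{1-1/\lceil d/2\rceil})$. For the vertices of all
the diagrams of orders $1,\dots,k$, each labeled with the points on
and inside its sphere, it is $\Theta(n^{1-1/\lceil d/2\rceil}+k/n)$.
The upper bounds are deterministic, and the lower bounds hold for
randomized protocols as well.
\end{abstract}

\section{Introduction}

The \emph{congested clique} of Lotker et al.~\cite{LPPP05} is a model
for studying the cost of communication in isolation. Its $n$ nodes,
numbered $1,\dots,n$, work in synchronous rounds, and a round carries
one $O(\log n)$-bit message for every ordered pair of nodes. Local
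computation is free. A protocol is judged by its number of rounds.

The model was first used for graph problems, some of which, such as
the minimum spanning tree problem~\cite{Now21}, have deterministic
constant-round solutions. For problems on keys or points, the input
consists of $n^2$ items of $O(\log n)$ bits, $n$ at each node.
Lenzen~\cite{Len13} showed how to route and sort such items
deterministically in a constant number of rounds.

Voronoi diagrams were considered in this setting by Jansson,
Levcopoulos, Lingas, and Polishchuk~\cite{JLLP23}. They obtained $O(1)$
rounds, with high probability, for uniformly random points in a unit
square. Jansson, Levcopoulos, and Lingas~\cite{JLL24} then gave a
deterministic quadtree protocol that finds the diagram inside the
square in $O(\log n)$ rounds. It needs a \emph{weakly smooth} input: a
square with $n$ or more points may not have an empty square of the same
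size nearby. They asked for a low polylogarithmic deterministic bound
for unrestricted inputs.

Work on the Bulk Synchronous Parallel and Massively Parallel
Computation (MPC) models is also relevant, because Lenzen's routing
transfers it to the clique. Dehne et al.~\cite{DDDFK97} gave a
randomized constant-round algorithm for three-dimensional convex hulls,
and hence for planar Voronoi diagrams, on machines with large memory.
Goodrich~\cite{Goo97} achieved this, again with randomization, for any
polynomial local memory. The best deterministic bound that we know of
is due to Diallo, Ferreira, and Rau-Chaplin~\cite{DFR01}. Their planar
algorithm takes $O(\log P)$ communication steps on $P$ machines with
$\Omega(P)$ points each, which corresponds to $O(\log n)$ rounds on the
clique.

We show that a constant number of rounds requires neither randomness
nor smoothness. The Voronoi diagram and a Delaunay triangulation of any
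$n^2$ points in the plane with $O(\log n)$-bit coordinates can be built
in $O(1)$ deterministic rounds (Theorem~\ref{thm:plane}). This settles
the question from~\cite{JLL24}. Each node computes for $O(n\log n)$
steps, so the total work matches that of the classical sequential
algorithms. The protocol extends to MPC with any polynomial local
memory and linear total memory. We also determine the round complexity
in every fixed dimension $d$, for inputs in general position. Listing
the Voronoi vertices takes $\Theta(n^{1-1/\lceil d/2\rceil})$ rounds,
for example $\Theta(\sqrt n)$ in three and four dimensions. Listing the
labeled vertices of all orders up to $k$ takes
$\Theta(n^{1-1/\lceil d/2\rceil}+k/n)$ rounds
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). Thus constant-round
protocols exist in no dimension above two, even with randomization.

Our geometric tools are known. Dividing a problem by the conflict lists
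of a sample is the method of Clarkson and Shor~\cite{CS89}. Shallow
cuttings, and deterministic samples obtained from simplicial partitions
and by repeated reduction, are due to
Matou\v{s}ek~\cite{Mat92a,Mat92b,Mat95}. Deterministic sampling was
applied to convex hulls by Chazelle~\cite{Cha93} and, on the PRAM, by
Amato, Goodrich, and Ramos~\cite{AGR94}. The closest precedents in MPC
are the deterministic search structures of Agarwal et
al.~\cite{AFMN16} and the constant-depth recursion with deterministic
planar cuttings of Chang and Zheng~\cite{CZ24}. The latter starts from
a given plane graph and relies on~\cite{Goo97} for Delaunay
triangulations. Our contribution is to combine these tools, in the
space of balls, into a decomposition that loses only constant factors
in communication and local time, keeps all transmitted numbers short,
and is unaffected by degeneracies. The lower bounds follow the pattern
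of those for triangle listing~\cite{IL17,PRS18}, applied to the moment
curve, whose Voronoi diagrams are known to be large~\cite{Sei91}.

General position is assumed only in Section~\ref{sec:high}.

Section~\ref{sec:prel} fixes the notation and states the results that
we borrow. Section~\ref{sec:cover} develops the decomposition and
derives the planar theorem. Section~\ref{sec:high} treats higher
dimensions and orders. Message complexity and open problems are
discussed in Section~\ref{sec:final}.

\section{Preliminaries}\label{sec:prel}

The dimension $d\ge2$ is a constant, and $m=\lceil d/2\rceil$. The
input is a set $S$ of $N$ points in $\R^d$, called \emph{sites}, with
$O(\log N)$-bit coordinates, which we scale to integers. On the clique,
$N=n^2$. We assume that $N$ is sufficiently large. Every transmitted
\emph{word} has $O(\log N)$ bits. Local time and space are measured on
the unit-cost real RAM, as is customary in computational geometry.

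The \emph{Voronoi region} of a site $p$ is the set of points to which
no site is closer than $p$. In the plane, an intersection of two
regions that has positive length is a \emph{Voronoi edge}. A point in
its relative interior has exactly two nearest sites. To construct the
planar \emph{Voronoi diagram} means to list, for every site, the edges
of its region in angular order, each with its two sites. These pairs of
sites form a plane graph with one bounded face for each Voronoi vertex.
Triangulating the bounded faces, which are convex, gives a
\emph{Delaunay triangulation}. Sequentially, both structures can be
built in $O(N\log N)$ time~\cite{BCKO08}.

We use the standard linearization of balls. For a site $p$, let
$\hat p=(1,p,\|p\|^2)\in\mathbb{Z}^{d+2}$. For $X\subseteq S$ and
$b\in\R^{d+2}$, let
\[
X(b)=\{p\in X:\langle b,\hat p\rangle<0\}.
\]
A \emph{ball vector} is a vector in $\R^{d+2}$ with last coordinate
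$1$. It can be written as
\[
b(x,\rho)=(\|x\|^2-\rho,\,-2x,\,1),\qquad x\in\R^d,\ \rho\in\R .
\]
Since $\langle b(x,\rho),\hat p\rangle=\|p-x\|^2-\rho$, the set
$X(b(x,\rho))$ consists of the sites of $X$ in the open ball with
center $x$ and squared radius $\rho$. Let $\cone(V)$ be the set of
nonnegative combinations of a finite set $V$ of vectors. By linearity,
\begin{equation}\label{eq:cone}
b\in\cone(V)\quad\Longrightarrow\quad
X(b)\subseteq\bigcup_{v\in V}X(v).
\end{equation}

\begin{definition}
A \emph{task} is a pair $(\Gamma,X)$ of a closed convex cone
$\Gamma\subseteq\R^{d+2}$ and a set $X\subseteq S$ such that
$S(b)=X(b)$ for all $b\in\Gamma$. An \emph{$s$-cover} of $S$ is a finite
family of tasks whose cones together contain all ball vectors $b$ with
$|S(b)|\le s$.
\end{definition}

Although it is defined through open balls, a cover also captures the
sites on their boundaries. We say that a task $(\Gamma,X)$
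\emph{serves} the closed ball with center $x$ and squared radius $\rho$
if there is $\eta>0$ such that $b(x,\rho')\in\Gamma$ for all
$\rho'\in[\rho,\rho+\eta]$.

\begin{lemma}\label{lem:serve}
Every closed ball with at most $s$ sites is served by some task of an
$s$-cover. If a task $(\Gamma,X)$ serves a closed ball $B$, then
$S\cap B\subseteq X$.
\end{lemma}
\begin{proof}
Let $B$ have center $x$ and squared radius $\rho$. For all sufficiently
small $\eta>0$ we have $S(b(x,\rho+\eta))=S\cap B$, which gives the
second claim. If $|S\cap B|\le s$, then one of the finitely many cones
contains $b(x,\rho+1/j)$ for infinitely many positive integers $j$.
This cone is closed and convex, so its task serves $B$.
\qed
\end{proof}

We need three sequential results. The dimension $D$ in them is fixed,
and all the algorithms are deterministic. A hyperplane \emph{crosses} a
set if it meets the set without containing it.

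\begin{fact}[\cite{Mat92a}]\label{fact:partition}
Let $Y$ be a set of $y$ points in $\R^D$, and let $u$ be an integer
with $\sqrt y\le u<y$. In $O(y\log y)$ time one can partition $Y$ into
classes with sizes in $[u,2u)$ and enclose each class in a relatively
open simplex, possibly of lower dimension, so that every hyperplane
crosses $O((y/u)^{1-1/D})$ of the simplices.
\end{fact}

\begin{fact}[\cite{Mat92b}; see also \cite{CT16}]\label{fact:shallow}
Consider $a$ non-vertical hyperplanes in $\R^D$ and a number $\kappa$
with $1\le\kappa\le a$. Call a point \emph{low} if at most $\kappa$ of
the hyperplanes pass strictly below it. In time polynomial in $a$ one
can cover the low points by $O((a/\kappa)^{\lfloor D/2\rfloor})$
closed, possibly unbounded simplices, the interior of each of which
meets at most $\kappa$ of the hyperplanes.
\end{fact}

\begin{fact}[\cite{DL76}]\label{fact:location}
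An arrangement of $a$ hyperplanes in $\R^D$ can be preprocessed in time
polynomial in $a$ so that the face containing a query point is found in
$O(1+\log a)$ time.
\end{fact}

These facts do not require general position. In
Fact~\ref{fact:partition}, degeneracies are the reason for allowing
lower-dimensional simplices. Fact~\ref{fact:shallow} refers only to
interiors and strict inequalities, so the usual symbolic perturbation
applies to it.

It is convenient to describe our protocol for a \emph{$(P,s)$-system},
that is, an MPC system of $P$ machines with $O(s)$ memory each. In one
\emph{superstep}, every machine computes locally and then sends and
receives $O(s)$ words in total.

\begin{fact}[\cite{Goo99,GSZ11}]\label{fact:sort}
On a $(P,s)$-system with $P\le s^{O(1)}$, comparison sorting and
segmented prefix computations on $O(Ps)$ items of $O(1)$ words take
$O(1)$ deterministic supersteps and $O(s\log s)$ time per machine.
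\end{fact}

\begin{fact}[\cite{Len13}, Theorem 3.7 and Section 5]\label{fact:route}
If every node of the congested clique is the source and the destination
of at most $n$ words, then the words can be delivered deterministically
in $O(1)$ rounds and $O(n\log n)$ time per node.
\end{fact}

\begin{lemma}\label{lem:simulate}
For $s\ge n$, the congested clique can simulate a superstep of an
$(n,s)$-system deterministically in $O(s/n)$ rounds. For $s=n$, the
simulation adds $O(n\log n)$ time per node.
\end{lemma}
\begin{proof}
Choose an integer $g=O(s/n)$ such that no machine sends or receives
more than $gn$ words. If node $i$ has $a_{ij}$ words for node $j$, it
puts $\lfloor a_{ij}/g\rfloor$ of them into each of $g$ batches.
Fact~\ref{fact:route} applies to each batch. Fewer than $g$ words
remain for each pair, and they are sent directly.
\qed
\end{proof}

\section{The covering approach}\label{sec:cover}

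Fix a constant $c$ and a $(P,s)$-system with
\begin{equation}\label{eq:range}
s\le N\le s^c\qquad\text{and}\qquad (N/s)^m\le P\le s^c .
\end{equation}
The planar problem on the clique is the case $m=1$, $P=s=n$. We shall
build an $s$-cover of $O(P)$ tasks with $O(s)$ sites each, starting
from the single task $(\R^{d+2},S)$. To split a task, we thin its sites
to a small sample, and one machine computes a shallow cutting for the
sample. Each simplex of the cutting gives a new task. A level of
splitting loses a constant factor in the number and size of the tasks.
However, the branching factor is so large that a constant number of
levels suffices.

The next two lemmata supply the local computations. Their constants
$c_1$ and $c_2$ are positive integers that depend only on $d$.

\begin{lemma}\label{lem:thin}
Let $t\ge2$ be an integer, and let $Y\subseteq S$ satisfy
$t^3\le|Y|<2t^3$. In $O(|Y|\log t)$ time one can find $Y'\subseteq Y$
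such that $|Y'|\le|Y|/t$ and, for all $b\in\R^{d+2}$,
\[
\bigl|\,t|Y'(b)|-|Y(b)|\,\bigr|\le c_1t^{-1/(d+1)}|Y| .
\]
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:partition} with $u=t^2$ to the points
$(p,\|p\|^2)\in\R^{d+1}$, $p\in Y$. From each class $Z$, keep any
$\lfloor|Z|/t\rfloor$ sites. A vector $b$ selects the points in an open
half-space, or else all points or none. A class whose simplex is not
crossed by the bounding hyperplane is selected entirely or not at all,
so it contributes less than $t$ to the error. There are fewer than $2t$
classes. Each of the $O(t^{1-1/(d+1)})$ crossed classes contributes
less than $2t^2$. The total error is $O(t^{3-1/(d+1)})$.
\qed
\end{proof}

\begin{lemma}\label{lem:local}
Let $A\subseteq S$ and $r,\kappa\ge1$ satisfy $|A|\le r\kappa$. In time
polynomial in $|A|$ one can find a family $\mathcal V$ of at most
$c_2r^m$ sets, each of at most $c_2$ vectors in $\mathbb Z^{d+2}$ with
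$O(\log N)$-bit entries, such that
\begin{enumerate}
\item[(i)] every ball vector $b$ with $|A(b)|\le\kappa$ lies in
$\cone(V)$ for some $V\in\mathcal V$;
\item[(ii)] $|A(v)|\le2\kappa$ whenever $v\in V\in\mathcal V$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $|A|\le\kappa$, take the single set formed by the coordinate unit
vectors and their negatives. Otherwise, identify the ball vector
$(-z,-2x,1)$ with the point $(x,z)\in\R^{d+1}$. Then $p\in A(b)$ if and
only if the hyperplane $h_p\colon z=\|p\|^2-2\langle p,x\rangle$ passes
strictly below $b$. Fact~\ref{fact:shallow} for these hyperplanes gives
$O(r^m)$ simplices, as $\lfloor(d+1)/2\rfloor=m$.

Keep only the simplices with a low point in their interior. They still
cover all low points. Indeed, a point vertically below a low point has
a neighborhood of low points. Hence every low point is a limit of low
points that lie on no simplex boundary. Those points belong to the
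union of the kept simplices, which is closed.

Let $\Delta$ be a kept simplex, with a low interior point $b_0$. If
$h_p$ passes strictly below some point of $\Delta$, then it either meets
the interior of $\Delta$ or passes strictly below $b_0$. So the set
$A_\Delta=\bigcup_{b\in\Delta}A(b)$ has at most $2\kappa$ elements.
Regard $\Delta$ as a set of ball vectors and write
$\Delta=\conv(V_0)+\cone(V_1)$ with $|V_0|+|V_1|=O(1)$. For $v\in V_0$
we have $A(v)\subseteq A_\Delta$. For $v\in V_1$ and large $\lambda$ we
have $A(v)\subseteq A(b_0+\lambda v)\subseteq A_\Delta$. Since
$\Delta\subseteq\cone(V_0\cup V_1)$, the sets $V_0\cup V_1$ satisfy (i)
and (ii).

It remains to make the vectors short. For each vector $v$ in these
sets, choose signs $\sigma_j\in\{-1,1\}$ with $\sigma_jv_j\ge0$, and let
\[
K_v=\{u\in\R^{d+2}:\ \langle u,\hat p\rangle\ge0\text{ for }
p\in A\setminus A(v),\ \ \sigma_ju_j\ge0\text{ for all }j\}.
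\]
This is a pointed polyhedral cone containing $v$, and
$A(u)\subseteq A(v)$ for all $u\in K_v$. By Carath\'eodory's theorem,
$v$ lies in the cone spanned by at most $d+2$ extreme rays of $K_v$. An
extreme ray makes $d+1$ linearly independent constraints tight. By
Cramer's rule, it is spanned by an integer vector with $O(\log N)$-bit
entries. We find these at most $d+2$ vectors by exhaustive search, in
polynomial time, and substitute them for $v$. Both (i) and (ii) are
preserved.
\qed
\end{proof}

We now choose the parameters. Let $t=\lfloor s^\alpha\rfloor$, where
$\alpha>0$ is a small constant. We require that $t^3\le s$ and
$t^m\le\sqrt s$. We also require that Lemma~\ref{lem:local} for fewer
than $t^3$ sites, and the preprocessing of Fact~\ref{fact:location} for
$O(t^m)$ hyperplanes, take $O(\sqrt s)$ time. Put
\[
\varepsilon=c_1t^{-1/(d+1)}\lceil\log_tN\rceil .
\]
By~\eqref{eq:range}, $\log_tN=O(1)$ and hence
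$1/\varepsilon=s^{\Omega(1)}$. We can therefore fix a constant positive
integer $\ell$ such that $r=\lceil(N/s)^{1/\ell}\rceil$ satisfies
$r\le1/\varepsilon\le t$. Finally, let
\[
C=5c_2,\qquad N_i=C^ir^{\ell-i}s\quad(0\le i\le\ell).
\]
Then $N_0\ge N$ and $N_\ell=O(s)$. For $i<\ell$, we have
$N_{i+1}=CN_i/r$ and $N_i/r\ge s$.

\par\vskip 5pt\noindent
{\bf protocol} $\mathit{COVER}(S,s)$
\par\noindent
{\em Input}: The set $S$, with $O(s)$ sites on each machine of a
$(P,s)$-system that satisfies~\eqref{eq:range}.
\par\noindent
{\em Output}: An $s$-cover of $S$ with $O(1)$ tasks on each machine.
Every task has $O(s)$ sites and a cone described by $O(1)$ words.
\begin{enumerate}
\item Let $(\R^{d+2},S)$ be the only task of level $0$.
\item For $i=0,\dots,\ell-1$, process all tasks $(\Gamma,X)$ of level
$i$ in parallel:
\begin{enumerate}
\item Set $A:=X$ and $w:=1$. While $|A|\ge t^3$, cut $A$ into blocks
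with sizes in $[t^3,2t^3)$, replace every block $Y$ by the set $Y'$ of
Lemma~\ref{lem:thin}, and set $w:=tw$.
\item Collect $A$ on one machine. Compute the family $\mathcal V$ of
Lemma~\ref{lem:local} for $A$, $r$, and $\kappa=2N_i/(rw)$.
\item For each $V\in\mathcal V$, create the task
$(\Gamma\cap\cone(V),X_V)$ of level $i+1$, where
$X_V=\bigcup_{v\in V}X(v)$.
\end{enumerate}
\item Move every task of level $\ell$ to a single machine, distributing
the tasks evenly.
\end{enumerate}

\begin{lemma}\label{lem:correct}
For $0\le i\le\ell$, level $i$ is an $s$-cover of $S$ that has at most
$(Cr^m)^i$ tasks, each with at most $N_i$ sites.
\end{lemma}
\begin{proof}
This holds for $i=0$. Assume it for some $i<\ell$, and consider a task
$(\Gamma,X)$ of level $i$.

Step 2(a) maintains $w|A|\le|X|$, so it makes at most $\log_tN$ passes.
By Lemma~\ref{lem:thin}, one pass changes $w|A(b)|$ by at most
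$c_1t^{-1/(d+1)}w|A|\le c_1t^{-1/(d+1)}|X|$. At the end of the step,
therefore,
\begin{equation}\label{eq:approx}
\bigl|\,w|A(b)|-|X(b)|\,\bigr|\le\varepsilon|X|\le N_i/r
\qquad\text{for all }b\in\R^{d+2}.
\end{equation}

We check that Lemma~\ref{lem:local} applies in Step 2(b). First,
$|A|\le N_i/w\le r\kappa$. If $w=1$, then $\kappa\ge2s$. Otherwise, the
last pass began with at least $t^3$ and at most $t|X|/w$ sites. So
$N_i/w\ge t^2\ge r$, and $\kappa\ge2$.

Step 2(c) creates at most $c_2r^m\le Cr^m$ pairs from $(\Gamma,X)$.
Each is a task, because for $b\in\Gamma\cap\cone(V)$ we have
$S(b)=X(b)\subseteq X_V$ by~\eqref{eq:cone}. For $v\in V$, property
(ii) and~\eqref{eq:approx} give $|X(v)|\le2\kappa w+N_i/r=5N_i/r$.
Hence $|X_V|\le5c_2N_i/r=N_{i+1}$.

Finally, let $b$ be a ball vector with $|S(b)|\le s$. Choose a task
$(\Gamma,X)$ of level $i$ with $b\in\Gamma$. Then
$|X(b)|\le s\le N_i/r$, so $|A(b)|\le\kappa$ by~\eqref{eq:approx}. By
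property (i), $b$ lies in the cone of one of the tasks created from
$(\Gamma,X)$.
\qed
\end{proof}

\begin{lemma}\label{lem:time}
The protocol $\mathit{COVER}(S,s)$ can be carried out in $O(1)$
supersteps and $O(s\log s)$ time per machine.
\end{lemma}
\begin{proof}
Reserve $(Cr^m)^i$ slots for the tasks of level $i$, so that each slot
of a level below $\ell$ has $Cr^m$ child slots. A slot of level $i$ gets
a \emph{team} of $N_i/s$ consecutive virtual machines, each of which
stores at most $s$ sites of the task. The number of virtual machines of
level $i$ is
\[
(Cr^m)^iC^ir^{\ell-i}\le C^{2\ell}r^{\ell m}
\le C^{2\ell}2^{\ell m}(N/s)^m=O(P).
\]
So every real machine simulates $O(1)$ virtual ones, by an assignment
that does not depend on the input. A cone is stored as the list of the
at most $\ell$ sets $V$ that define it, which takes $O(1)$ words. In
Step 1, the sites are ranked by Fact~\ref{fact:sort} and sent to the
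first team. Step 3 takes one superstep, since a team of level $\ell$
has $C^\ell=O(1)$ members. It remains to implement one of the $\ell$
iterations of Step 2.

Step 2(a) has $O(1)$ passes. In each pass, the team counts and ranks
the elements of $A$, which determines the blocks. The $j$th block goes
to member number $\lceil j/\lceil s/t^3\rceil\rceil\le N_i/s$. A member
receives at most $4s$ sites and thins its blocks in $O(s\log s)$ time.

In Step 2(b), fewer than $t^3\le s$ sites are collected, and the
computation takes $O(s)$ time. The descriptions of $\mathcal V$ and
$\Gamma$ have $O(r^m)=O(\sqrt s)$ words. They are broadcast to the team
and to all its child teams along a tree of degree
$\lfloor\sqrt s\rfloor$, which has constant depth.

Step 2(c) needs more care, because the sites on one machine may require
far more than $s$ copies in total. Let $\mathcal V(p)$ be the list of
the sets $V\in\mathcal V$ with $p\in X_V$. This list depends only on the
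face containing $(p,\|p\|^2)$ in the arrangement of the $O(r^m)$
hyperplanes in $\R^{d+1}$ defined by the vectors in $\mathcal V$. Every
recipient of $\mathcal V$ builds the structure of
Fact~\ref{fact:location} and stores with each face its list and the
length of the list. By the choice of $t$, this takes $O(s)$ time.
Afterwards, the length of $\mathcal V(p)$ and a pointer to it are
available in $O(\log s)$ time.

The team computes, for each $p\in X$, the sum $\pi(p)$ of
$|\mathcal V(q)|$ over the sites $q$ that precede $p$ in $X$. If
$\mathcal V(p)$ is nonempty, then $p$ is sent to the
$(\lfloor\pi(p)/s\rfloor+1)$st of the machines in the child teams. This
machine exists, as $\pi(p)<\sum_V|X_V|\le Cr^mN_{i+1}$ by
Lemma~\ref{lem:correct}. It receives at most $s$ sites, and their lists
have total length at most $s+|\mathcal V|=O(s)$. It now makes one copy
of $p$ for each $V\in\mathcal V(p)$. All copies are sorted by their
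child slots and ranked within them by Fact~\ref{fact:sort}. The copy of
rank $j$ is delivered to member $\lceil j/s\rceil$ of its team.
\qed
\end{proof}

Together, Lemmata~\ref{lem:correct} and~\ref{lem:time} give the
decomposition on which all our upper bounds rest.

\begin{theorem}\label{thm:cover}
Let $N$ sites in $\R^d$ with $O(\log N)$-bit coordinates be stored on a
$(P,s)$-system that satisfies~\eqref{eq:range}. An $s$-cover can be
computed deterministically in $O(1)$ supersteps and $O(s\log s)$ time
per machine, so that every machine holds $O(1)$ tasks, each with $O(s)$
sites and a polyhedral cone described by $O(1)$ words.
\end{theorem}

\begin{lemma}\label{lem:assemble}
Let $d=2$. From the cover of Theorem~\ref{thm:cover}, the Voronoi
diagram and a Delaunay triangulation of $S$ can be obtained in $O(1)$
supersteps and $O(s\log s)$ time per machine.
\end{lemma}
\begin{proof}
For each of its tasks $(\Gamma,X)$, a machine computes the Voronoi
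diagram of $X$. It clips every edge $e$ of this diagram, say between
$p$ and $q$, to
\[
e'=\{x\in e:\ b(x,\|x-p\|^2)\in\Gamma\}.
\]
The vector $b(x,\|x-p\|^2)=(2\langle x,p\rangle-\|p\|^2,-2x,1)$ is an
affine function of $x$. Hence $e'$ is empty or a closed interval of the
bisector of $p$ and $q$. It is determined by $O(1)$ linear constraints
with $O(\log N)$-bit coefficients, so it is found in constant time and
described by $O(1)$ words. If $e'$ has positive length, we call it a
\emph{piece} of $\{p,q\}$. Each machine produces $O(s)$ pieces.

Let $x$ lie in a piece of $\{p,q\}$, and let $b=b(x,\|x-p\|^2)$. Since
$b\in\Gamma$, we have $S(b)=X(b)=\emptyset$. So $p$ and $q$ are nearest
to $x$ in all of $S$. Thus every piece of $\{p,q\}$ is part of a
Voronoi edge of $S$ between $p$ and $q$.

Conversely, let $E$ be a Voronoi edge of $S$ between $p$ and $q$, and
let $x$ be in its relative interior. The closed disk with center $x$
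and radius $\|x-p\|$ contains only the sites $p$ and $q$. By
Lemma~\ref{lem:serve}, some task $(\Gamma,X)$ serves this disk, and
$p,q\in X$. The diagram of $X$ then has an edge $e\supseteq E$ between
$p$ and $q$, and $x\in e'$. Only finitely many clipped edges are single
points, so the pieces of $\{p,q\}$ cover all but finitely many points
of $E$. Their union is closed, and therefore it equals $E$.

We sort the pieces by their pairs of sites. For each pair, prefix
computations find the two extreme endpoints along the bisector,
possibly at infinity. This yields each Voronoi edge once. We then
represent the edge between $p$ and $q$ by two records $(p,q)$ and
$(q,p)$. As in~\cite{JLL24}, sorting the records $(p,q)$ by $p$ and
then by the direction of $q-p$ arranges the edges around each region.

For the triangulation, make a copy of each edge for each of its finite
endpoints, and sort the copies by endpoint. The pairs of sites in the
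group of a Voronoi vertex $x$ are the sides of its Delaunay face. Let
$p_x$ be the lexicographically least site in the group. Every side
$\{p,q\}$ that does not contain $p_x$ gives the triangle $p_xpq$, and
these triangles triangulate the face. Fact~\ref{fact:sort} covers all
the communication.
\qed
\end{proof}

Apply Theorem~\ref{thm:cover} and Lemma~\ref{lem:assemble} with $m=1$
and $P=\lceil N/s\rceil$. For the clique, take $s=n$ and use
Lemma~\ref{lem:simulate}. This proves our main result.

\begin{theorem}\label{thm:plane}
Let $S$ be any set of $n^2$ points in the plane with $O(\log n)$-bit
coordinates, given as $n$ points at each node of the congested clique.
The Voronoi diagram and a Delaunay triangulation of $S$ can be
constructed deterministically in $O(1)$ rounds, with $O(n\log n)$ time
and $O(n)$ words of output per node.

More generally, let $\delta>0$ be fixed and $N^\delta\le s\le N$. For
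$N$ points in the plane with $O(\log N)$-bit coordinates, both
structures can be constructed deterministically on $\lceil N/s\rceil$
machines with $O(s)$ memory each, in $O(1)$ supersteps and $O(s\log s)$
time per machine.
\end{theorem}

\section{Higher dimensions and higher orders}\label{sec:high}

From now on $N=n^2$, and every node of the clique starts with $n$
sites. In this section $S$ is in \emph{general position}: no hyperplane
contains $d+1$ sites, and no sphere contains $d+2$.

Let $1\le k\le N-d$. A sphere is \emph{$k$-light} if it passes through
$d+1$ sites and has fewer than $k$ sites strictly inside. Its
\emph{label} lists, by their coordinates, the sites on it and the sites
inside it. The $1$-light spheres circumscribe the Delaunay simplices,
and their centers are the Voronoi vertices. The \emph{order-$j$ Voronoi
diagram} classifies the points of $\R^d$ by their sets of $j$ nearest
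sites. The centers of the $k$-light spheres are exactly the vertices of
the diagrams of orders $1,\dots,k$. A protocol \emph{lists} a set if
the union of the outputs of the nodes equals that set.

\begin{theorem}\label{thm:upper}
Let $d\ge2$ be fixed. For $n^2$ sites in general position in $\R^d$ with
$O(\log n)$-bit coordinates, the $k$-light spheres can be listed with
their labels, each exactly once, in
$O(n^{1-1/\lceil d/2\rceil}+k/n)$ deterministic rounds on the congested
clique.
\end{theorem}
\begin{proof}
Take $P=n$ and $s=\max\{\lceil n^{2-1/m}\rceil,\,k+d\}$. Then
$n\le s\le N$ and $(N/s)^m\le n$, so~\eqref{eq:range} holds with $c=2$.
By Theorem~\ref{thm:cover} and Lemma~\ref{lem:simulate}, we obtain an
$s$-cover in $O(s/n)$ rounds. In $O(1)$ further rounds, every node
announces the cones of its tasks to all nodes. Order the tasks by their
slots.

For each of its tasks $(\Gamma,X)$, a node examines all spheres through
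$d+1$ sites of $X$. It reports such a sphere if fewer than $k$ sites of
$X$ are inside and $(\Gamma,X)$ is the first task that serves the closed
ball. The latter condition depends only on the cones. By
Lemma~\ref{lem:serve}, $X$ contains all the sites in a ball that it
serves. So a reported sphere is $k$-light, and the node knows its
label. Conversely, the closed ball of a $k$-light sphere has at most
$k+d\le s$ sites. By the same lemma some task serves it, and the first
such task reports it.
\qed
\end{proof}

For the lower bounds, we place the sites on the moment curve
$\gamma(\tau)=(\tau,\tau^2,\dots,\tau^d)$. The next lemma is essentially
known (see~\cite{Sei91}), and we prove the form that we need. Let
$\mathcal I$ be the family of the $(d+1)$-element subsets of
$\{1,\dots,N\}$ that consist of $m$ disjoint pairs $\{i,i+1\}$ and, if
$d$ is even, the further element~$1$. A member is determined by the
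smaller elements of its pairs. Hence any $L$ indices contain at most
$L^m$ members, and
$\binom{\lfloor(N-1)/2\rfloor}{m}\le|\mathcal I|\le N^m$.

\begin{lemma}\label{lem:moment}
Let $0<\tau_1<\dots<\tau_N$ and $p_i=\gamma(\tau_i)$. These sites are in
general position. If $|I|=d+1$ and $j\notin I$, then $p_j$ is inside the
sphere through $\{p_i:i\in I\}$ if and only if an odd number of elements
of $I$ exceed $j$. The sphere is $1$-light if and only if
$I\in\mathcal I$.
\end{lemma}
\begin{proof}
A hyperplane meets $\gamma$ in at most $d$ points. For a sphere with
center $x$ and squared radius $\rho$, consider the polynomial
$F(\tau)=\sum_{i=1}^d(\tau^i-x_i)^2-\rho$. It is monic, and its
coefficients of degree above $d$ are nonnegative. By Descartes' rule of
signs, it has at most $d+1$ positive roots, counted with multiplicity.
This proves general position. For the sphere given by $I$, the positive
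roots are exactly the $\tau_i$ with $i\in I$, and they are simple. So
$F$ changes sign at each of them and is positive after the last, which
is the second claim.

Consequently, the sphere is $1$-light if and only if every maximal run
of consecutive integers in $I$ that does not contain $1$ has even
length. As $|I|=d+1$, this says that $I\in\mathcal I$.
\qed
\end{proof}

Let $M=N^{4m}$. A \emph{curve input} is obtained by choosing an integer
$\tau_i$ with $(i-1)M<\tau_i\le iM$ for each $i$, and giving
$p_i=\gamma(\tau_i)$ to node $1+(i\bmod n)$. There are $M^N$ curve
inputs, and their coordinates have $O(\log n)$ bits.

\begin{theorem}\label{thm:lower}
Let $d$ be fixed. Consider a $T$-round protocol on the congested clique,
possibly randomized, that succeeds with probability at least $1/2$ on
every curve input in $\R^d$.
\begin{enumerate}
\item[(a)] If $d\ge3$ and the protocol lists the Voronoi vertices, even
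without labels, then $T=\Omega(n^{1-1/\lceil d/2\rceil})$.
\item[(b)] If $d\ge2$, $2n\le k\le n^2-d$, and the protocol lists the
$k$-light spheres with their labels, then $T=\Omega(k/n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By averaging, we can fix the random bits so that the protocol is
correct on at least $M^N/2$ curve inputs, which we call \emph{good}. The
output of a node is then a function of its \emph{view}: its number, its
own sites, and the messages it receives. The number of possible views
is at most
\[
W=nM^n2^{O(Tn\log n)}.
\]
We bound the number of good inputs by giving each a short description.

(a) On a good input there are $|\mathcal I|$ Voronoi vertices, one for
each member of $\mathcal I$. Some node outputs at least $|\mathcal I|/n$
of them. The corresponding members together contain at least
$L=(|\mathcal I|/n)^{1/m}=\Omega(n^{2-1/m})$ indices. Put
$h=\lceil L/(d+1)\rceil$. Fewer than $h$ members contain fewer than $L$
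indices. So we can greedily choose vertices $x_1,\dots,x_h$ from the
output of this node, with index sets $I_1,\dots,I_h$, such that
$I_a\setminus(I_1\cup\dots\cup I_{a-1})$ is nonempty for every $a$. Let
$i_a$ be the least element of this difference.

Describe the input by the following data:
\begin{itemize}
\item the view of the node;
\item for each $a$, the set $I_a$ and the lexicographic rank of $x_a$
among the vertices that the node outputs, for which there are at most
$N^{2m}=M^{1/2}$ possibilities together;
\item the values $\tau_i$ for $i\notin\{i_1,\dots,i_h\}$.
\end{itemize}
The first two items determine all $x_a$ and $i_a$. The values
$\tau_{i_1},\dots,\tau_{i_h}$ can then be recovered in this order.
Indeed, $I_a$ contains none of $i_{a+1},\dots,i_h$, so at stage $a$ all
sites with indices in $I_a\setminus\{i_a\}$ are known. Any one of them,
together with the center $x_a$, determines the sphere. By
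Lemma~\ref{lem:moment}, this sphere meets the positive part of $\gamma$
in just one further point, which is $p_{i_a}$.

It follows that $M^N/2\le W\cdot M^{h/2}\cdot M^{N-h}$, that is,
\[
M^{h/2-n}\le2n\cdot2^{O(Tn\log n)} .
\]
Since $m\ge2$, we have $h=\Omega(n^{3/2})$, and so $h/2-n=\Omega(h)$.
Taking logarithms gives $T=\Omega(h/n)=\Omega(n^{1-1/m})$.

(b) By Lemma~\ref{lem:moment}, the sphere through
$p_1,\dots,p_d,p_{d+k}$ has exactly $p_{d+1},\dots,p_{d+k-1}$ inside. It
is $k$-light, so on a good input some node outputs its label. All points
in the labels output by this node are sites, and the first coordinate
of a site reveals its index. Hence the view of the node determines
$\tau_1,\dots,\tau_k$, and $M^N/2\le W\cdot M^{N-k}$. As $k\ge2n$, we get
$M^{k/2}\le2n\cdot2^{O(Tn\log n)}$, and so $T=\Omega(k/n)$.
\qed
\end{proof}

The Voronoi vertices can be read off the labeled $k$-light spheres, so
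part (a) applies to every $k$. Thus the bound of
Theorem~\ref{thm:upper} is asymptotically optimal for every fixed $d$
and all $k$.

\section{Final remarks}\label{sec:final}

The planar protocol sends $O(n^2)$ messages, compared with
$O(n^2\log n)$ for weakly smooth sets in~\cite{JLL24}. This is optimal
among deterministic protocols that use polynomially many rounds and
output each Voronoi edge with the coordinates of its two sites. To see
this, suppose that such a protocol sends at most $\mu$ messages on every
planar curve input. A \emph{transcript} records the round, sender,
receiver, and content of each message, so there are $2^{O(\mu\log n)}$
transcripts. Fix a curve input. By Lemma~\ref{lem:moment}, the sites
$p_{2j-1}$ and $p_{2j}$ share a Voronoi edge for every $j\le N/2$. They
start at different nodes. So the node that outputs this edge names a
site $p_i$, $i\in\{2j-1,2j\}$, of some other node $v$. Now replace the
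sites of $v$ by those that $v$ has in any curve input with the same
transcript. The transcript and the outputs of the other nodes stay the
same, so $p_i$ must still be a site. Hence all curve inputs with this
transcript agree on $\lfloor N/2\rfloor$ of the values $\tau_i$. There
are therefore at least $M^{\lfloor N/2\rfloor}$ transcripts, and
$\mu=\Omega(n^2)$.

Chang and Zheng~\cite[Theorem 1.2]{CZ24} compute a minimum spanning
forest of an $N$-vertex straight-line plane graph in $O(1)$ supersteps,
with $O(N^\delta)$ local and $O(N)$ total memory, and their algorithm has
a deterministic version. Their application to the Euclidean minimum
spanning tree takes the Delaunay triangulation from the randomized
algorithm of~\cite{Goo97}. With Theorem~\ref{thm:plane} in its place,
the exact Euclidean minimum spanning tree of planar points with
$O(\log N)$-bit coordinates is found deterministically within the same
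bounds. For $\delta=1/2$, this gives $O(1)$ deterministic rounds on the
congested clique.

We have not tried to optimize the constants, and the memory overhead
$C^{O(\ell)}$ grows quickly as $\delta$ decreases. In particular, our
analysis does not give linear total memory when $s=N^{o(1)}$. Another
question concerns small outputs. The inputs of Theorem~\ref{thm:lower}
have diagrams of the largest possible order of size. Can a
three-dimensional Voronoi diagram with only $O(n^2)$ faces be
constructed in a constant number of rounds?

{\small
\begin{thebibliography}{99}

\bibitem{AFMN16}
P.~K. Agarwal, K.~Fox, K.~Munagala, and A.~Nath.
Parallel algorithms for constructing range and nearest-neighbor
searching data structures. In \emph{Proc. PODS}, 2016.

\bibitem{AGR94}
N.~M. Amato, M.~T. Goodrich, and E.~A. Ramos.
Parallel algorithms for higher-dimensional convex hulls.
In \emph{Proc. FOCS}, 1994.

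\bibitem{BCKO08}
M.~de~Berg, O.~Cheong, M.~van Kreveld, and M.~Overmars.
\emph{Computational Geometry: Algorithms and Applications}.
Springer, third edition, 2008.

\bibitem{CT16}
T.~M. Chan and K.~Tsakalidis.
Optimal deterministic algorithms for 2-d and 3-d shallow cuttings.
\emph{Discrete Comput. Geom.}, 56(4):866--881, 2016.

\bibitem{CZ24}
Y.-J. Chang and D.~W. Zheng.
Fully scalable massively parallel algorithms for embedded planar
graphs. In \emph{Proc. SODA}, pages 4410--4450, 2024. arXiv:2304.07441.

\bibitem{Cha93}
B.~Chazelle.
An optimal convex hull algorithm in any fixed dimension.
\emph{Discrete Comput. Geom.}, 10:377--409, 1993.

\bibitem{CS89}
K.~L. Clarkson and P.~W. Shor.
Applications of random sampling in computational geometry, II.
\emph{Discrete Comput. Geom.}, 4:387--421, 1989.

\bibitem{DDDFK97}
F.~Dehne, X.~Deng, P.~Dymond, A.~Fabri, and A.~A. Khokhar.
A randomized parallel three-dimensional convex hull algorithm for
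coarse-grained multicomputers.
\emph{Theory Comput. Syst.}, 30:547--558, 1997.

\bibitem{DFR01}
M.~Diallo, A.~Ferreira, and A.~Rau-Chaplin.
A note on communication-efficient deterministic parallel algorithms for
planar point location and 2d Vorono\"{\i} diagram.
\emph{Parallel Process. Lett.}, 11, 2001.

\bibitem{DL76}
D.~Dobkin and R.~J. Lipton.
Multidimensional searching problems.
\emph{SIAM J. Comput.}, 5(2):181--186, 1976.

\bibitem{Goo97}
M.~T. Goodrich.
Randomized fully-scalable BSP techniques for multi-searching and convex
hull construction. In \emph{Proc. SODA}, pages 767--776, 1997.

\bibitem{Goo99}
M.~T. Goodrich.
Communication-efficient parallel sorting.
\emph{SIAM J. Comput.}, 29(2):416--432, 1999.

\bibitem{GSZ11}
M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang.
Sorting, searching, and simulation in the MapReduce framework.
In \emph{Proc. ISAAC}, pages 374--383, 2011.

\bibitem{IL17}
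T.~Izumi and F.~Le~Gall.
Triangle finding and listing in CONGEST networks.
In \emph{Proc. PODC}, 2017.

\bibitem{JLL24}
J.~Jansson, C.~Levcopoulos, and A.~Lingas.
The Voronoi diagram of weakly smooth planar point sets in $O(\log n)$
deterministic rounds on the congested clique. arXiv:2404.06068, 2024.

\bibitem{JLLP23}
J.~Jansson, C.~Levcopoulos, A.~Lingas, and V.~Polishchuk.
Convex hulls, triangulations, and Voronoi diagrams of planar point sets
on the congested clique. arXiv:2305.09987, 2023.

\bibitem{Len13}
C.~Lenzen.
Optimal deterministic routing and sorting on the congested clique.
In \emph{Proc. PODC}, pages 42--50, 2013. arXiv:1207.1852.

\bibitem{LPPP05}
Z.~Lotker, B.~Patt-Shamir, E.~Pavlov, and D.~Peleg.
Minimum-weight spanning tree construction in $O(\log\log n)$
communication rounds. \emph{SIAM J. Comput.}, 35(1):120--131, 2005.

\bibitem{Mat92a}
J.~Matou\v{s}ek.
Efficient partition trees.
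\emph{Discrete Comput. Geom.}, 8:315--334, 1992.

\bibitem{Mat92b}
J.~Matou\v{s}ek.
Reporting points in halfspaces.
\emph{Comput. Geom.}, 2(3):169--186, 1992.

\bibitem{Mat95}
J.~Matou\v{s}ek.
Approximations and optimal geometric divide-and-conquer.
\emph{J. Comput. Syst. Sci.}, 50(2):203--208, 1995.

\bibitem{Now21}
K.~Nowicki.
A deterministic algorithm for the MST problem in constant rounds of
congested clique. In \emph{Proc. STOC}, pages 1154--1165, 2021.

\bibitem{PRS18}
G.~Pandurangan, P.~Robinson, and M.~Scquizzato.
On the distributed complexity of large-scale graph computations.
In \emph{Proc. SPAA}, 2018.

\bibitem{Sei91}
R.~Seidel.
Exact upper bounds for the number of faces in $d$-dimensional Voronoi
diagrams. In \emph{Applied Geometry and Discrete Mathematics: The
Victor Klee Festschrift}. AMS, 1991.

\end{thebibliography}
}
\end{document}
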